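# Estimating the Envelope Can Beat Knowing It: One-Dimensional Envelope Quantile Regression with Many Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope quantile regression (EQR) minimizes a discontinuous generalized method of moments criterion. When the number $p$ of predictors is fixed, having to estimate the envelope can only add asymptotic variance. We show that, for the material coefficient, this ordering can be reversed when $p$ exceeds $\sqrt n$. We assume normal predictors, independent errors with a smooth density, a one-dimensional envelope, a signal bounded away from zero, and normal-theory weights. The material coefficient is measured by the slope of the fitted values against the material predictor. If the envelope is fixed at its true value and $n^{1/2+\epsilon}\le p\le n^{1-\epsilon}$, this coefficient converges at the slow rate $(p/n^2)^{1/3}$ to a Chernoff-type law. If the envelope is estimated, and the predictors and the response carry comparable information about it, the coefficient is $\sqrt n$-consistent and asymptotically normal with the oracle variance. This holds for $n^\epsilon\le p\le n^{4/7-\epsilon}$, and up to $p=n^{1-\epsilon}$ for equicorrelated predictors with a fixed common coefficient. The slow rate returns when the predictors determine the envelope very precisely. The main tool is a reflection inequality for minimizers of discontinuous random criteria.

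*Key words and phrases:* Cube-root asymptotics, envelope model, generalized method of moments, quantile regression, rotational invariance.

## 1. Introduction

Envelopes were introduced by Cook, Li and Chiaromonte (2010) to remove variation that is immaterial to a regression. Cook, Helland and Su (2013) applied them to the predictors, and Cook and Zhang (2015) to general estimation problems. Ding, Su, Zhu and Wang (2021), hereafter DSZW, brought them to quantile regression (QR). Their EQR estimator combines the sign equations of the QR with equations for the predictor covariance, using the generalized method of moments (GMM; Hansen (1982)). Zhou, Cook and Zou (2020) used the same construction for Huber regression.

For fixed $p$, DSZW prove asymptotic normality. With normal predictors and independent errors, their variance is the variance for a known envelope plus a term that they interpret as the cost of estimating it. The gain from enveloping grows with the number of immaterial predictors. Each such predictor, however, also adds a discontinuous equation to the criterion. We therefore ask whether estimating the envelope is still a cost when there are many predictors.

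Existing theory does not answer this question. Results for the QR in growing dimension (He and Shao (2000); Belloni et al. (2019)) use the convexity of the check loss, which the EQR criterion lacks. The many-moment limit theory of Newey and Windmeijer (2009) concerns smooth moments. Franguridi, Gafarov and Wüthrich (2020) expand quantile moment estimators in just-identified models of fixed dimension. Hong and Li (2023) show that GMM with discontinuous moments can have a cube-root rate under misspecification; see also Kang, Lee and Song (2025). Kaplan and Sun (2017) remove the discontinuity by smoothing. Finally, estimating a nuisance parameter is known to reduce the asymptotic variance of some estimators (Henmi and Eguchi (2004)), but that effect leaves the rate unchanged.

This article makes three contributions, all for normal predictors, independent errors, a one-dimensional envelope and normal-theory weights. First, suppose that the predictors and the response are comparably informative about the envelope. We prove that the EQR then estimates the material coefficient with oracle efficiency for $p$ well beyond $\sqrt n$, and up to $n^{1-\epsilon}$ when the signal is strong. To our knowledge, this is the first normal limit for the minimizer of an unsmoothed, overidentified quantile GMM criterion with that many equations. Second, we show that the same criterion with the true envelope imposed is not $\sqrt n$-consistent once $p\ge n^{1/2+\epsilon}$. This benchmark is derived by the method of Kim and Pollard (1990). Third, we give a general lemma which explains the difference: the displacement caused by a rough, rotation-invariant perturbation of a criterion cannot concentrate on one coordinate.

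Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 proves the lemma. Section 5 gives examples, and Section 6 discusses limitations. The remaining proofs are in the Supplementary Material that follows.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t=(t_1,t_\perp)$ for $t\in\mathbb R^p$. The first coordinate vector is $e_1$, and $C$ denotes a constant that may change from line to line. We write $A\prec B$, or $A=O_\prec(B)$, if the following holds for every $\nu>0$: with probability tending to one, $|A|\le n^\nu B$ simultaneously for all values of the indices involved.

## 2. EQR with Many Predictors

### 2.1. The model

We observe $n$ independent copies of $(Y,X)$, where
$$
Y=\mu_0+\beta_0^TX+\varepsilon,\qquad X\sim N(0,\Sigma),\qquad \Sigma\beta_0=\lambda\beta_0,\quad\beta_0\neq0 .\tag{2.1}
$$
The error is independent of $X$, has density $f$, and satisfies $P(\varepsilon<0)=\tau\in(0,1)$. The envelope is the line spanned by $\beta_0$. Let $\lambda_2,\dots,\lambda_p$ be the other eigenvalues of $\Sigma>0$. The dimension $p$ and the parameters may depend on $n$.

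Put $a_0=(\beta_0^T\Sigma\beta_0)^{1/2}$. The material predictor is $F=\beta_0^TX/a_0$. Let $G$ contain the other standardized principal components, so that $V=(F,G^T)^T\sim N(0,I_p)$. Every slope $\beta$ has coordinates $(a,b)$ defined by $\beta^TX=aF+b^TG$, and $\beta_0$ has coordinates $(a_0,0)$. Define
$$
\omega=\frac{\sqrt{\tau(1-\tau)}}{f(0)},\qquad s_j=\frac{\omega}{a_0}\Big(\frac{\lambda}{\lambda_j}-1\Big),\quad j=2,\dots,p .
$$
In these coordinates, the fixed-$p$ formula of DSZW gives asymptotic variance $\omega^2$ for $\hat a$ and $\omega^2/(1+s_j^2)$ for $\hat b_j$. The standard QR has variance $\omega^2$ in every coordinate. Thus $s_j^2$ is the information about $b_j$ in the predictors, relative to that in the response.

### 2.2. The estimators

DSZW allow any $\sqrt n$-consistent estimator of the optimal weight matrix. Their unstructured example does not exist once there are more equations than observations, which happens near $p=\sqrt{2n}$. We use the block-diagonal plug-in estimator that is optimal under normality, and we estimate the mean of $X$ by $\bar X$.

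Let $S$ be the sample covariance matrix of $X$, with divisor $n$. Let $H$ be the hat matrix of the design, including the intercept, and let $\psi(\mu,\beta)$ have entries $1\{Y_i<\mu+\beta^TX_i\}-\tau$. The sign equations contribute $|H\psi|^2/\{\tau(1-\tau)\}$ to the criterion. The covariance equations contribute $(n/2)\operatorname{tr}(\Xi-I)^2$, where $\Xi=S^{-1/2}\Sigma S^{-1/2}$ (Browne (1974)).

The covariance parameter can be eliminated. Let $x$ and $y$ be the unit vectors along $S^{1/2}\beta$ and $S^{-1/2}\beta$, and let $\rho=\rho(\beta)$ be the sine of the angle between them, with $\rho(0)=0$. The envelope constraint says that $\Xi x=ky$ for some $k$. Given $k$, the least value of $\operatorname{tr}(\Xi-I)^2$ is $(k\sqrt{1-\rho^2}-1)^2+2k^2\rho^2$. Minimizing over $k$ gives $2\rho^2/(1+\rho^2)$, at a positive definite $\Xi$. The criterion is therefore
$$
Q_n(\mu,\beta)=\frac{|H\psi(\mu,\beta)|^2}{\tau(1-\tau)}+\frac{n\rho^2(\beta)}{1+\rho^2(\beta)} .\tag{2.2}
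$$

The *EQR estimator* $(\hat\mu,\hat\beta)$ is any measurable point at which $Q_n$ is within $1/n$ of its infimum over $\mathbb R^{p+1}$. The *known-envelope estimator* $(\hat\mu^\circ,\hat\beta^\circ)$ is defined in the same way, with $\beta$ restricted to the true envelope.

We measure the material coefficient of a fit by the least squares slope of its fitted values on $F$:
$$
\alpha(\beta)=\frac{\sum_i(F_i-\bar F)\,\beta^TX_i}{\sum_i(F_i-\bar F)^2}.
$$
If $\beta$ lies in the envelope, then $\alpha(\beta)=a$. In particular, $\alpha(\beta_0)=a_0$.

## 3. Theoretical Results

We use the following conditions, in which $\epsilon$ and $c$ are fixed positive numbers.

(C1) The density $f$ does not depend on $n$. It is bounded and Lipschitz, and $f(0)>0$.

(C2) $n^\epsilon\le p\le n^{1-\epsilon}$ and $a_0\ge c$.

(C3) $c\le|s_j|\le1/c$ for all $j$.

Condition (C3) says that enveloping reduces the variance of each immaterial coefficient by a factor bounded away from both one and infinity.

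**Theorem 1.** *Assume model (2.1) and (C1)–(C3).*

(1) *The EQR estimator satisfies*
$$
\sqrt n\{\alpha(\hat\beta)-a_0\}=\frac1{f(0)\sqrt n}\sum_{i=1}^nF_i\{\tau-1(\varepsilon_i<0)\}+O_\prec\Big\{\Big(\frac pn\Big)^{1/6}+\frac{p^{7/6}}{n^{2/3}a_0}\Big\}.
$$
*In particular, the left side converges in distribution to $N(0,\omega^2)$ if $p^7\le n^{4-\epsilon}a_0^6$.*

(2) *The ratio of $n(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)$ to $\omega^2\sum_j(1+s_j^2)^{-1}$ tends to one in probability.*

(3) *If $p\le n^{4/7-\epsilon}$, the coordinate $\hat a$ of $\hat\beta$ satisfies*
$$
\sqrt n\Big(\hat a-a_0+\frac\omega n\sum_j\frac{s_j}{1+s_j^2}\Big)\xrightarrow{d}N(0,\omega^2).
$$

The leading term in part (1) is that of the oracle QR of $Y$ on $F$ alone. Part (2) shows that the total efficiency gain predicted by DSZW is retained. Part (3) shows that $\hat a$ is also asymptotically normal but, unlike $\alpha(\hat\beta)$, carries an explicit bias of order $p/n$.

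To describe the known-envelope estimator, let $B$ be the continuous centered Gaussian process on $\mathbb R^2$ with
$$
B(0)=0,\qquad E\{B(t)-B(t')\}^2=E|(1,F)(t-t')|.
$$
Let $\mathcal T$ be the second coordinate of the almost surely unique minimizer of $|t|^2+2B(t)$.

**Theorem 2.** *Assume model (2.1), (C1), (C2) and $p\ge n^{1/2+\epsilon}$.*

(1) *We have $P(\mathcal T\ne0)>0$ and*
$$
(n^2/p)^{1/3}\{\alpha(\hat\beta^\circ)-a_0\}\xrightarrow{d}\frac{\{\tau(1-\tau)\}^{1/3}}{f(0)}\,\mathcal T .
$$

(2) *If $\min_j|s_j|\ge p^{2/3}n^{1/6+\epsilon}$, the same limit holds with $\hat\beta$ in place of $\hat\beta^\circ$.*

Part (2) shows that some upper bound on $|s_j|$ is needed in Theorem 1. Together, the two theorems answer our question.

**Corollary 1.** *Assume model (2.1), (C1)–(C3), $p\ge n^{1/2+\epsilon}$ and $p^7\le n^{4-\epsilon}a_0^6$. Then $\sqrt n\{\alpha(\hat\beta)-a_0\}$ is asymptotically $N(0,\omega^2)$, whereas $\sqrt n\{\alpha(\hat\beta^\circ)-a_0\}$ is not bounded in probability.*

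The corollary compares two minimizers of the same criterion, and it concerns only the material coefficient. The known-envelope estimator still has the smaller total slope error, because it sets $b=0$. Moreover, someone who knows the envelope could discard the immaterial equations and run the oracle QR. Theorem 1 says that the EQR matches this oracle on the material coefficient without that knowledge.

## 4. A Reflection Lemma

On the $\sqrt n$ scale, the criterion is a smooth function plus a rough random field. The rough field moves the minimizer by at most about $\ell=p^{2/3}n^{-1/6}$. This bound diverges in the range of interest, so it says nothing useful about a single coefficient. However, $\ell/\sqrt p\to0$, and it suffices to show that the material direction receives only its share of the displacement.

Rotational invariance gives such conclusions at once for equivariant estimators (El Karoui et al. (2013)). It does not do so here, because the envelope penalty singles out the material direction. We proceed in two steps. We first add a quadratic term that makes this direction the stiffest, so that a reflection argument applies. We then remove the term by integrating over its center. Probing a random landscape with a movable quadratic well is a device from the physics of pinned interfaces (Middleton, Le Doussal and Wiese (2007)).

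**Lemma 1.** *Let $\mathcal B=\{t\in\mathbb R^p:|t|\le3\sqrt p\}$, and let $A,K\ge1$ and $c_0,\ell,\eta>0$. Let $L,t_*\in\mathbb R^p$ and $\Lambda\in C^2(\mathcal B)$ be nonrandom, and let $\xi$ be a random lower semicontinuous function on $\mathcal B$. Assume the following.*

(i) *$t_{*1}=L_1$, $|L_1|\le K$, $|t_*|\le2\sqrt p$, and both singular values of $(L_\perp,t_{*\perp})$ are at least $c_0\sqrt p$.*

(ii) *$\|\nabla^2\Lambda\|\le2A$ and $\nabla\Lambda(t)=2\mathcal H(t-t_*)+\varrho(t)$. Here $\mathcal H$ is symmetric, $I\le\mathcal H\le AI$ and $\mathcal He_1=e_1$. Further, $|\varrho|\le\ell$ on $\mathcal B$, and $|\varrho_1(t)|\le\eta$ when $|t-t_*|\le6\ell$.*

(iii) *The law of $\xi$ is invariant under orthogonal maps that fix $L$, and $|\xi(t)-\xi(t')|\le\ell^{3/2}|t-t'|^{1/2}+\ell^2$.*

*Let $\mathcal M$ be the set on which $\Lambda+\xi$ is within $\upsilon\le\ell^2$ of its minimum. There are constants $c_1,C>0$, depending only on $A$ and $c_0$, with the following property. If $K+\ell\le c_1\sqrt p$, then $|t-t_*|\le3\ell$ on $\mathcal M$, and for $r>2\sqrt\upsilon$,*
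$$
P\Big(\sup_{t\in\mathcal M}|t_1-L_1|>r\Big)\le C\Big\{\frac{K\ell/\sqrt p+\eta}{r}+\frac{\ell}{\sqrt p}\log\Big(2+\frac\ell r\Big)\Big\}.
$$

**Proof.** Subtracting $\xi(0)$, we may take $\xi$ to be bounded. For $t\in\mathcal M$ and $d=|t-t_*|$, comparison with $t_*$ gives $d^2\le\ell d+\ell^{3/2}d^{1/2}+2\ell^2$. Hence $d\le3\ell$.

*Step 1: stiffening.* Put $M=4A+1$ and $\kappa=M/(1+M)$. For $|w|\le3\ell$, define
$$
\Lambda_w(t)=\Lambda(t)+M(t_1-L_1-w)^2,\qquad\Psi(w)=\min_{\mathcal B}(\Lambda_w+\xi).
$$
Let $t(w)$ be a measurably chosen minimizer. Put $t_*(w)=t_*+\kappa we_1$ and $\delta=\delta(w)=t(w)-t_*(w)$. Since $M(1-\kappa)=\kappa$,
$$
\nabla\Lambda_w(t)=2(\mathcal H+Me_1e_1^T)\{t-t_*(w)\}+\varrho(t).\tag{4.1}
$$
Comparison with $t_*(w)$ gives $|\delta|\le3\ell$, as above. The function $\Psi$ is Lipschitz, and at each point of differentiability
$$
\Psi'(w)=2M\{w+L_1-t_1(w)\}=2\kappa w-2M\delta_1(w).\tag{4.2}
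$$

*Step 2: reflection.* Fix $w$, and let $\mathcal N=\operatorname{span}\{L,t_*(w)\}$. By (i), the projection of $e_1$ onto $\mathcal N$ has length at most $C(K+|w|)/\sqrt p$. Let $e$ be the normalized projection of $e_1$ onto $\mathcal N^\perp$. Then $|e-e_1|\le C(K+|w|)/\sqrt p$.

Independently of $\xi$, draw a unit vector $v$ uniformly from the orthogonal complement of $\mathcal N+\operatorname{span}(e_1)$. The reflection $R=I-(e-v)(e-v)^T$ exchanges $e$ and $v$ and fixes $\mathcal N$. By (iii), the minimum of $\Lambda_w(t)+\xi(Rt)$ has the same expectation as $\Psi(w)$. Evaluating this function at $t=Rt(w)$ gives
$$
E\big[\Lambda_w\{Rt(w)\}-\Lambda_w\{t(w)\}\big]\ge0 .\tag{4.3}
$$

Because $R$ fixes $t_*(w)$, we have $Rt(w)=t(w)+\Delta$ with $\Delta=-\{\delta^T(e-v)\}(e-v)$. Let $g=2\mathcal H\delta+\varrho\{t(w)\}$, so that $|g|\le C\ell$ and $|g_1-2\delta_1|\le\eta$. Set
$$
z=|\delta^Tv|+|g^Tv|+|e-e_1|(|\delta|+|g|)+\eta .
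$$
The vector $v$ is independent of $(\delta,g)$ and uniform on a sphere in at least $p-3$ dimensions. Therefore $Ez^2\le C\{\ell^2(K+|w|)^2/p+\eta^2\}$. Also, since $v_1=0$,
$$
\delta^T(e-v)=\delta_1+O(z),\qquad g^T(e-v)=2\delta_1+O(z),\qquad\delta_1+\Delta_1=O(z).
$$
By (4.1) and Taylor's theorem, the quantity in brackets in (4.3) is at most
$$
g^T\Delta+A|\Delta|^2+M\{(\delta_1+\Delta_1)^2-\delta_1^2\}\le-(M-4A)\delta_1^2+C(z|\delta_1|+z^2).
$$
Since $M-4A=1$, inequality (4.3) yields $E\delta_1^2\le CEz^2$. Thus
$$
E|\delta_1(w)|\le C\{\ell(K+|w|)/\sqrt p+\eta\}.\tag{4.4}
$$

*Step 3: integration.* Let $t\in\mathcal M$ and $y=t_1-L_1$. Then $\Psi(y)\le(\Lambda+\xi)(t)\le\Psi(0)+\upsilon$. Suppose that $r'<|y|\le2r'$ for some $r'\ge r$. Integrating (4.2) gives
$$
2M\int_{|w|\le\min(2r',3\ell)}|\delta_1(w)|\,dw\ge\kappa r'^2-\upsilon\ge r'^2/2 .
$$
By (4.4) and Markov's inequality, this event has probability at most $C\{(K\ell/\sqrt p+\eta)/r'+\ell/\sqrt p\}$. Summing over $r'=2^jr<3\ell$ completes the proof. $\square$

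## 5. Examples

In each example, $\tau$ and the error law are fixed and satisfy (C1).

**Equicorrelation with a fixed coefficient.** DSZW motivate their model by the covariance $\Sigma=\sigma^2I+r1_p1_p^T$. Fix $\sigma,r,\beta_*>0$, and let $\beta_0=\beta_*1_p$. Then $a_0\asymp p$ and $s_j\to\omega\sqrt r/(\sigma^2\beta_*)$. Corollary 1 therefore holds throughout $n^{1/2+\epsilon}\le p\le n^{1-\epsilon}$.

**Equicorrelation with a bounded signal.** Keep the same $\Sigma$, but take $\beta_0=\beta_*1_p/p$. Then $a_0\asymp1$ and $s_j\asymp p$, so Theorem 2(2) applies over the same range. The predictors now determine the envelope almost exactly, and the EQR inherits the slow rate.

**Bounded spectrum.** Suppose that the eigenvalues lie in a fixed compact subset of $(0,\infty)$, that $|\lambda-\lambda_j|\ge c$, and that $a_0$ is fixed. Corollary 1 holds for $n^{1/2+\epsilon}\le p\le n^{4/7-\epsilon}$. If the $s_j$ occur in pairs of opposite sign, the bias in Theorem 1(3) vanishes. The reversal then holds for the coordinate $\hat a$ itself.

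## 6. Discussion

With a known envelope, the rough part of the criterion acts on only two parameters, and it overwhelms their sampling error once $p$ exceeds $\sqrt n$ by a power of $n$. With an estimated envelope, the rough part is spread over $p$ directions. The search over envelopes thus has a smoothing effect, although no bandwidth is chosen.

Several questions remain open. There is a gap between the bounded $s_j$ of Theorem 1 and the large $s_j$ of Theorem 2(2). When all $|s_j|\asymp s$, a heuristic calculation places the transition at $ps^4\asymp n$, but we have not proved this. Nor have we shown that the exponent $4/7$ is sharp. Our proofs use normal predictors, independent errors and a one-dimensional envelope. They concern near-global minimizers of (2.2), and do not describe the output of a local search.

## Supplementary Material

### A. Preliminaries

Conditions (C1) and (C2) hold throughout. We use two standard results.

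(T1) For a class of sets with VC dimension $v$, we have $|P_nE-PE|\prec(vPE/n)^{1/2}+v/n$, uniformly over its members $E$ (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)).

(T2) The singular values of a $k\times p$ standard normal matrix, $k\ge p$, lie within $\sqrt p+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)).

Let $W_i=(1,V_i^T)^T$. By (T2) and a union bound, every matrix formed from $k$ of the $W_i$ has squared norm $O_\prec(p+k)$, uniformly in $k$.

**Coordinates.** Let $S_V$ be the sample covariance matrix of $V$. Write $S_V=T^TT$, where $T$ is block upper triangular with blocks $T_{11}>0$, $T_{12}$ and a symmetric $T_{22}>0$. With probability tending to one, $\|T-I\|+|\bar V|\le C\sqrt{p/n}$. Conditioning on the $F_i$ shows that $\zeta=\sqrt n\,T_{12}^T\sim N(0,I_{p-1})$.

Put $U_i=T^{-T}(V_i-\bar V)$. The matrix with rows $U_i^T/\sqrt n$ is a uniformly distributed orthonormal frame orthogonal to $1_n$. It is independent of $S_V$ and of the errors. Define $\bar t=(t_0,t)$ by
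$$
t_0=\frac{\sqrt n}\omega\{\mu-\mu_0+(\beta-\beta_0)^T\bar X\},\qquad t=\frac{\sqrt n}{\omega}\,T\binom{a-a_0}{b}.
$$
Then $t_1=T_{11}\sqrt n\{\alpha(\beta)-a_0\}/\omega$. Moreover, $Q_n=|h(\bar t)|^2+\pi(t)$, where $\pi$ is the second term of (2.2) and
$$
h(\bar t)=\frac1{\sqrt{n\tau(1-\tau)}}\sum_i\binom1{U_i}\Big[1\Big\{\varepsilon_i<\frac{\omega(t_0+U_i^Tt)}{\sqrt n}\Big\}-\tau\Big].
$$
The function $\pi$ depends on the data only through $S_V$, and $h$ is independent of $S_V$.

Let $\bar L=(L_0,L)=-h(0)$, so that $L_0=O_p(1)$. Given the errors, $L$ is spherical, and $|L|^2$ is a multiple of a Beta$\{p/2,(n-1-p)/2\}$ variable. Hence $|L|^2=p+O_p(\sqrt p)$. On an enlarged probability space,
$$
L=\{1+O_p(p^{-1/2})\}\,g,\qquad g\sim N(0,I_p)\text{ independent of }\zeta .\tag{A.1}
$$

**Lemma 2.** *Let $\mathrm{err}(\bar t)=h(\bar t)-\bar t+\bar L$. On $\{|t_0|\le3\sqrt p,\ t\in\mathcal B\}$, with $d=|\bar t-\bar t'|$,*
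$$
|\mathrm{err}(\bar t)-\mathrm{err}(\bar t')|\prec(pd)^{1/2}n^{-1/4}+pn^{-1/2}.
$$
*In particular, $|\mathrm{err}|\prec p^{3/4}n^{-1/4}$.*

**Proof.** Let $m_n(\theta)=n^{-1}\sum_iW_i1\{\varepsilon_i<W_i^T\theta\}$, with expectation $m(\theta)$. Take $|\theta|,|\theta'|\le C\sqrt{p/n}$ and $r=|\theta-\theta'|$. By (C1), $\|\nabla m(\theta)-f(0)I\|\le C|\theta|$. Hence $m(\theta)-m(\theta')=f(0)(\theta-\theta')+O(p/n)$.

For a unit vector $v$, split the weight $v^TW$ according to whether $|v^TW|\le\log n$. Write the bounded part as an integral of indicators of level sets. Intersect these level sets with the set on which one of the two sign indicators exceeds the other. The resulting sets have probability at most $Cr$ and form a class of VC dimension $O(p)$. By (T1), their centered contribution is $O_\prec\{(pr/n)^{1/2}+p/n\}$.

Again by (T1), the number $k$ of indices with $|v^TW_i|>\log n$ is $O_\prec(p)$, uniformly in $v$. These indices contribute $O_\prec\{\sqrt{k(p+k)}/n\}=O_\prec(p/n)$, and the expectation of this part is $O(1/n)$. Therefore
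$$
|m_n(\theta)-m_n(\theta')-f(0)(\theta-\theta')|\prec(pr/n)^{1/2}+p/n .
$$
Finally, $(1,U_i^T)^T=JW_i$ for a matrix $J$ with $\|J-I\|=O_p(\sqrt{p/n})$. Substitute $\theta=\omega J^T\bar t/\sqrt n$, and multiply by $[n/\{\tau(1-\tau)\}]^{1/2}J$. $\square$

**Lemma 3.** *We have $\pi(0)=p\{1+o_p(1)\}$. Suppose that (C3) holds, and let $D=\operatorname{diag}(s_j)$. Then, with probability tending to one, on $\mathcal B$,*
$$
\|\nabla^2\pi\|\le C,\qquad\big|\nabla\pi-\nabla|Dt_\perp-\zeta|^2\big|\le\frac{Cp}{\sqrt n},
$$
$$
|\partial_1\pi|\le\frac{C}{a_0\sqrt n}\Big\{|(Dt_\perp-\zeta)^TDt_\perp|+\frac{p^{3/2}}{\sqrt n}\Big\}.
$$

**Proof.** Let $N=\operatorname{diag}(\lambda/\lambda_j)$, $k=b/a$ and $l=Nb/a$. Comparing inner products shows that $\rho$ is the sine of the angle between $T(1,k^T)^T$ and $T^{-T}(1,l^T)^T$. Thus $\pi=n\Upsilon(k,l,T)$, where $\Upsilon$ is built from products, inverses and inner products. Near $(0,0,I)$, its first three derivatives are bounded independently of $p$, with $T$ measured in operator norm.

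To first order, the two vectors have lower blocks $k$ and $l-T_{12}^T$. The Taylor expansion of $\Upsilon$ therefore begins with $|l-k-\zeta/\sqrt n|^2$. Taking $k=l=0$ gives the first claim.

Under (C3), $\|N\|/a_0\le C$. On $\mathcal B$, we have $a=a_0+O(\sqrt{p/n})$ and $|k|+|l|\le C\sqrt{p/n}$. The map $t\mapsto\sqrt n(k,l)$ has a bounded first derivative and a second derivative of order $n^{-1/2}$. Also,
$$
\sqrt n(l-k)=(a_0/a)DT_{22}^{-1}t_\perp ,
$$
whose derivative is $(0,D)+O(\sqrt{p/n})$. The gradient of $\Upsilon$ in $(k,l)$ differs from that of its quadratic part by $O(p/n)$. The chain rule now gives the first two bounds.

Varying $t_1$ changes $a$ but not $b$, so $\partial_1(k,l)=-\omega(k,l)/(T_{11}a\sqrt n)$. The derivative of $n\Upsilon$ in the direction $(k,l)$ is $2(Dt_\perp-\zeta)^TDt_\perp+O(p^{3/2}/\sqrt n)$. This gives the last bound. $\square$

**Lemma 4.** *With probability tending to one, both estimators satisfy $|\bar t|\le3\sqrt p$ and $Q_n\le3p$.*

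**Proof.** At the true parameter, $Q_n=|\bar L|^2+\pi(0)=2p\{1+o_p(1)\}$. For every unit vector $v$, the function $r\mapsto v^Th(rv)$ is nondecreasing. By Lemma 2, for all $r\ge3\sqrt p$,
$$
|h(rv)|\ge v^Th(3\sqrt p\,v)\ge\{2-o_p(1)\}\sqrt p .
$$
Thus $Q_n\ge\{4-o_p(1)\}p$ outside the ball. $\square$

### B. Proof of Theorem 1

Fix a small $\nu>0$, and put $K=n^\nu$ and $\ell=n^\nu p^{2/3}n^{-1/6}$. Then $K+\ell=o(\sqrt p)$. Define
$$
\Lambda(t)=|t-L|^2+\pi(t),\qquad\mathcal H=\operatorname{diag}(1,I+D^2),\qquad t_*=\big(L_1,\ (I+D^2)^{-1}(L_\perp+D\zeta)\big).
$$
Let $\xi$ be the lower semicontinuous envelope on $\mathcal B$ of
$$
t\mapsto\inf_{|t_0|\le3\sqrt p}|h(t_0,t)|^2-|t-L|^2 .
$$
Since $\pi$ is continuous, Lemma 4 shows that the estimate $\hat t$ belongs to $\mathcal M$, with $\upsilon=1/n$, with probability tending to one. We now verify the conditions of Lemma 1, conditionally on $(S_V,L)$. Each holds with probability tending to one.

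*Condition (i).* By (A.1), $|L_1|\le K$ and
$$
|t_*|^2=\sum_j(1+s_j^2)^{-1}+O_p(\sqrt p).\tag{B.1}
$$
Given $L$, the vector $t_{*\perp}$ is normal, and (C3) bounds its covariance below. Its distance from the line through $L_\perp$ is therefore at least a constant times $\sqrt p$. Together with $|L_\perp|^2\sim p$ and (B.1), this bounds both singular values below.

*Condition (ii).* Here $\varrho=\nabla\pi-\nabla|Dt_\perp-\zeta|^2$ and $\varrho_1=\partial_1\pi$. Lemma 3 gives the Hessian bound and $|\varrho|\le\ell$. At $t_*$,
$$
(Dt_{*\perp}-\zeta)^TDt_{*\perp}=\sum_j\frac{s_j}{(1+s_j^2)^2}(s_jL_j-\zeta_j)(L_j+s_j\zeta_j).
$$
With $g$ in place of $L$, the summands are independent with mean zero. By (A.1), the sum is $O_p(\sqrt p)$. Moving $t$ by at most $6\ell$ changes the expression by at most $C\sqrt p\,\ell$. We may thus take $\eta=C\sqrt p\,(\ell+K)/(a_0\sqrt n)$.

*Condition (iii).* We have
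$$
|h|^2-|\bar t-\bar L|^2=2(\bar t-\bar L)^T\mathrm{err}+|\mathrm{err}|^2 .
$$
By Lemma 2, the increment of this function over a distance $d$ is
$$
O_\prec\big(d\,p^{3/4}n^{-1/4}+pn^{-1/4}d^{1/2}+p^{3/2}n^{-1/2}\big).
$$
Since $d\le C\sqrt p$, the increment is at most $\ell^{3/2}d^{1/2}+\ell^2$. This bound is preserved by adding $(t_0-L_0)^2$, minimizing over $t_0$ and taking the lower semicontinuous envelope.

For orthogonal $O$, replacing every $U_i$ by $O^TU_i$ leaves the law of the data unchanged, given $S_V$. It replaces $(L,\xi)$ by $(O^TL,\xi\circ O)$. Hence the conditional law of $\xi$ given $(S_V,L)$ is invariant under maps that fix $L$. The event that $\xi$ obeys the increment bound is itself invariant, so we may also condition on it.

*Conclusion.* Let $\epsilon_n=(p/n)^{1/6}+p^{7/6}n^{-2/3}/a_0$, and apply Lemma 1 with $r=n^{3\nu}\epsilon_n$. As $\nu$ is arbitrary,
$$
|\hat t_1-L_1|\prec\epsilon_n,\qquad|\hat t-t_*|\prec p^{2/3}n^{-1/6}.\tag{B.2}
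$$
Part (1) follows from the formulas for $t_1$ and $L_1$, because $T_{11}-1$ and $\bar F$ are $O_p(n^{-1/2})$. Part (2) follows from (B.1), (B.2) and the identity
$$
n(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)=\omega^2|T^{-1}\hat t|^2 .
$$
For part (3), (A.1) and (B.2) give
$$
\sqrt n\{\alpha(\hat\beta)-\hat a\}=\frac{\omega\,\zeta^TT_{22}^{-1}\hat t_\perp}{T_{11}\sqrt n}=\frac\omega{\sqrt n}\sum_j\frac{s_j}{1+s_j^2}+O_\prec\big(p^{7/6}n^{-2/3}+\sqrt{p/n}\big).
$$
Combining this with part (1) completes the proof. $\square$

### C. Proof of Theorem 2

Put $r_n=(p/n^2)^{1/3}$, $k_n=nr_n$ and $w_n=nr_n^2\ge n^{2\epsilon/3}$. Let $Z_i=(1,F_i)^T$, with hat matrix $H_Z$, and let $\gamma=(\mu-\mu_0,a-a_0)^T$. Let $\chi(\gamma)$ have entries $1\{\varepsilon_i<Z_i^T\gamma\}$, and put
$$
q(\gamma)=|H\{\chi(\gamma)-\tau1_n\}|^2 .
$$
By Lemma 4, we may restrict attention to $\Gamma=\{|\gamma|\le C\sqrt{p/n}\}$. Steps 1–3 prove the limit for any $\hat\gamma\in\Gamma$ that minimizes $q$ to within $o_p(w_n)$.

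*Step 1: decomposition.* Let $\mathcal F$ be generated by the $(F_i,\varepsilon_i)$. Given $\mathcal F$, the matrix $\Pi=H-H_Z$ is a uniformly distributed projection of rank $p-1$ within the range of $I-H_Z$. Set
$$
\kappa_n=\frac{p-1}{n-2},\qquad\Pi_0=\Pi-\kappa_n(I-H_Z),\qquad\tau_n=\frac{\tau-\kappa_n/2}{1-\kappa_n}.
$$
Since $|\chi|^2=1_n^T\chi$, expanding the squares gives
$$
q(\gamma)=(1-\kappa_n)|H_Z\{\chi(\gamma)-\tau_n1_n\}|^2+\chi(\gamma)^T\Pi_0\chi(\gamma)+\text{constant}.\tag{C.1}
$$
Concentration of the Beta law and polarization give
$$
|x^T\Pi_0y|\prec\sqrt p\,|x||y|/n\tag{C.2}
$$
over any polynomially large family of $\mathcal F$-measurable vectors. There are only $O(n^2)$ distinct vectors $\chi(\gamma)$. By (T1) and (C1), uniformly on $\Gamma$,
$$
|\chi(\gamma)-\chi(\gamma')|^2=n\{f(0)+o(1)\}E|Z^T(\gamma-\gamma')|+O_\prec\{(n|\gamma-\gamma'|)^{1/2}+1\}.\tag{C.3}
$$

*Step 2: expansion.* Let $\gamma_n$ have first coordinate equal to the $\tau_n$-quantile of $\varepsilon$, which is $O(p/n)$, and second coordinate zero. Write $r=|\gamma-\gamma_n|$ and $\Delta=\chi(\gamma)-\chi(\gamma_n)$.

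The functions $Z1\{\varepsilon<Z^T\gamma\}$ form a Donsker class, so
$$
n^{-1}\sum_iZ_i\{\chi_i(\gamma)-\tau_n\}=f(0)(\gamma-\gamma_n)+o(r)+O_p(n^{-1/2}).
$$
The first term of (C.1) is therefore $nf(0)^2r^2+o_p(w_n+nr^2)$. By (C.2) and (C.3),
$$
|\Delta^T\Pi_0\Delta|\prec\sqrt p\,(r+1/n)\le2n^{-1/6}(w_n+nr^2).
$$

It remains to treat $2\Delta^T\Pi_0\chi(\gamma_n)$. Write $(I-H_Z)\chi(\gamma_n)=\sigma_ne$, where $|e|=1$ and $\sigma_n^2=n\tau(1-\tau)\{1+o_p(1)\}$. Let $u=e^T\Pi e$ and $P_e=I-H_Z-ee^T$. By rotational invariance,
$$
\Pi_0e=(u-\kappa_n)e+\{u(1-u)\}^{1/2}P_eg'/|P_eg'|,
$$
where $g'\sim N(0,I_n)$ is independent of $\mathcal F$ and $u$. The entries of $e$ and of $(I-P_e)g'$ are $O_\prec(n^{-1/2})$, and $|u-\kappa_n|\prec\sqrt p/n$. Hence
$$
\Delta^T\Pi_0\chi(\gamma_n)=\{\tau(1-\tau)p/n\}^{1/2}\{1+o_p(1)\}\Delta^Tg'+O_\prec\{\sqrt p\,(r+1/n)\}.
$$
Put $\gamma=\gamma_n+r_nt$ and $B_n(t)=\Delta^Tg'/\sqrt{k_n}$. Uniformly on $\Gamma$, we obtain
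$$
\frac{q(\gamma)-q(\gamma_n)}{w_n}=f(0)^2|t|^2+2\{\sqrt{\tau(1-\tau)}+o_p(1)\}B_n(t)+o_p(1+|t|^2).\tag{C.4}
$$

*Step 3: the limit.* Given $\mathcal F$, the process $B_n$ is Gaussian. By (C.3), its increment variances converge to those of $f(0)^{1/2}B$. With probability tending to one, they are also bounded by $C(|t-t'|+n^{-1/4})$.

Apply Dudley's entropy bound on an $n^{-1/4}$-net. There are only polynomially many distinct increments, so the discretization error is $O(n^{-1/8}\sqrt{\log n})$. This proves asymptotic equicontinuity. It also bounds the conditional expectation of $\sup_{|t|\le x}|B_n(t)|$ by $C\sqrt x$ for $x\ge1$. Summing over dyadic $x$ gives
$$
\sup_t|B_n(t)|/(1+|t|)=O_p(1),
$$
and the same holds for $B$. By (C.4), near-minimizers are therefore tight on the $t$ scale.

The limit process $f(0)^2|t|^2+2\{\tau(1-\tau)f(0)\}^{1/2}B(t)$ is continuous and tends to infinity. Its increments have nonzero variance, so its minimizer is unique (Kim and Pollard (1990, Lemma 2.6)). The argmax theorem (van der Vaart and Wellner (1996, Theorem 3.2.2)) now applies. Rescaling $t$ by $\{\tau(1-\tau)\}^{1/3}/f(0)$ gives the limit in part (1).

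*Step 4: nondegeneracy.* Let $\phi(y)=\min_x\{x^2+2B(x,y)\}$. This process has stationary increments, and $\phi(y)-2B(0,y)$ has the law of $\phi(0)$.

Suppose that $\mathcal T=0$ almost surely. Then $\phi(y)-\phi(0)\ge-y^2$. By stationarity, $\phi(y+y')-\phi(y)\ge-y'^2$ almost surely for each $y$ and $y'$. Subdividing $[0,y]$ shows that $\phi(y)\ge\phi(0)$ almost surely. But $\phi(y)-\phi(0)=2B(0,y)+O_p(1)$, which is negative with probability tending to $1/2$ as $y\to\infty$. This contradiction proves part (1).

*Step 5: part (2).* Put $s=\min_j|s_j|$, so that $\|N^{-1}\|\le C/(sa_0)$. Define $\varphi$ by $S_V(1,k^T)^T\propto(1,\varphi(k)^T)^T$. With probability tending to one, $\varphi$ is 2-Lipschitz on the unit ball and $|\varphi(0)|\le C\sqrt{p/n}$. Thus $N^{-1}\varphi$ is a contraction. Its fixed point $k^*$ is a function of $S_V$, has $\rho=0$, and satisfies $|k^*|\le C\sqrt{p/n}/(sa_0)$.

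In the region of Lemma 4, both $k$ and $\rho$ are $o(1)$. The angle formula in the proof of Lemma 3 then gives $|Nk-\varphi(k)|\le C\rho$. Consequently $|b-ak^*|\le C\rho/s$.

The $U_i$ are independent of $S_V$, so $\max_i|G_i^Tk^*|\prec|k^*|$. Also $\max_i|G_i|\prec\sqrt p$. With $x=\sqrt n\rho$, it follows that
$$
\max_i|G_i^Tb|\prec\sqrt{p/n}\,(1+x)/s .
$$
Let $\Delta'$ be the change in the sign vector when $b$ is added to the fit $\gamma$. By (T1),
$$
|\Delta'|^2\prec1+\sqrt{np}\,(1+x)/s .
$$
By (C.2) and the Donsker bound of Step 2, every entry of $H\{\chi(\gamma)-\tau1_n\}$ is $O_\prec(\sqrt{p/n})$ on $\Gamma$. The cross term in $|H\psi|^2$ is therefore $O_\prec\{1+p(1+x)/s\}$.

The term $|H\Delta'|^2$ is nonnegative, and $\pi\ge x^2/2$. Maximizing the possible loss over $x$ gives
$$
\tau(1-\tau)Q_n\ge q(\gamma)-O_\prec(1+p^2/s^2).
$$
Conversely, take any $\gamma\in\Gamma$ and $b=ak^*$. Then $x=0$ and $|\Delta'|^2\prec p$, so (T2) gives $|H\Delta'|^2\prec|\Delta'|^2p/n$. At this point,
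$$
\tau(1-\tau)Q_n\le q(\gamma)+O_\prec(1+p^2/s^2).
$$
By assumption, $1+p^2/s^2\le2n^{-2\epsilon/3}w_n$. Hence the EQR value $\hat\gamma$ minimizes $q$ over $\Gamma$ to within $o_p(w_n)$, and Steps 1–3 apply. Finally,
$$
\alpha(\hat\beta)-\hat a=T_{12}\hat b/T_{11}=O_p\{p/(ns)\}=o_p(r_n).\qquad\square
$$

## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* **213**, 4–29.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statistical Journal* **8**, 1–24.

Cook, R. D., Helland, I. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society: Series B* **75**, 851–877.

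Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927–1010.

Cook, R. D. and Zhang, X. (2015). Foundations for envelope models and methods. *Journal of the American Statistical Association* **110**, 599–611.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. North-Holland, Amsterdam.

Ding, S., Su, Z., Zhu, G. and Wang, L. (2021). Envelope quantile regression. *Statistica Sinica* **31**, 79–105.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2020). Bias correction for quantile regression estimators. *arXiv:2011.03073*.

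Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis* **73**, 120–135.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* **91**, 929–941.

Hong, H. and Li, J. (2023). Rate-adaptive bootstrap for possibly misspecified GMM. *Econometric Theory*, published online.

Kang, B., Lee, S. and Song, J. (2025). Convergence rates of GMM estimators with nonsmooth moments under misspecification. *arXiv:2501.09540*.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* **33**, 105–157.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics* **18**, 191–219.

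Middleton, A. A., Le Doussal, P. and Wiese, K. J. (2007). Measuring functional renormalization group fixed-point functions for pinned manifolds. *Physical Review Letters* **98**, 155701.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687–719.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zhou, L., Cook, R. D. and Zou, H. (2020). Enveloped Huber regression. *arXiv:2011.00119*.
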